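# Sharp limits on the difference parameter in the Newton–GMRES method without line search for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–GMRES method of Wang and Zhu for symmetric nonlinear equations replaces the line search by an acceptance test on the GMRES iterates. We determine, up to absolute constants, how inaccurate the difference quotients in a matrix-free method of this type may be. The Jacobian is Lipschitz and possibly indefinite, with eigenvalue moduli in $[L/\kappa,L]$, and each product has error at most $\delta L$. GMRES starts from zero, makes at most $m\ge2$ steps and uses a fixed difference parameter. If $\delta\le c\min\{m\kappa^{-2},\kappa^{-4/3}\}$, choosing the best iterate gives local linear convergence in every dimension. If $\kappa$ is large and $\delta\ge C\min\{m\kappa^{-2},\kappa^{-4/3}\}$, there is a smooth system with points arbitrarily near its root at which every iterate increases the residual, whatever positive step length is used. For the usual stopping test with tolerance $1/2$, the corresponding threshold is $\kappa^{-3/2}$.

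*Keywords:* Inexact Newton method; GMRES; Symmetric nonlinear equations; Finite differences; Lower bounds

## 1. Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in\mathbf R^n,\tag{1.1}$$

where $g$ is continuously differentiable and its Jacobian $H(x)$ is symmetric. Such a map is a gradient, so (1.1) describes stationary points. These include saddle points, where $H(x)$ is indefinite.

Write $g_k=g(x_k)$ and $H_k=H(x_k)$. Newton's method obtains its step from

$$H_kp=-g_k.\tag{1.2}$$

Inexact Newton methods [2] solve (1.2) approximately, often by GMRES [7]. The matrix need not be formed, because its product with a unit vector $v$ can be replaced by

$$\frac{g(x_k+\theta v)-g(x_k)}{\theta}.\tag{1.3}$$

Wang and Zhu [13] proposed a method of this kind without a line search. It takes GMRES iterates as trial steps and accepts them according to the reduction of $\|g\|$. Their analysis rests on an estimate $\|g_k+H_kp\|\le\tau\|g_k\|$ for these iterates, and they note that the method admits a matrix-free implementation. We ask what $\tau$ can be when (1.3) is used, and whether an acceptable iterate exists at all.

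Brown [1] and Kelley [5] treat finite-difference GMRES as exact GMRES for a perturbed matrix. Simoncini and Szyld [8] and van den Eshof and Sleijpen [12] bound the gap between computed and true residuals. Güttel and Nyman [4] found a sharp stagnation threshold for flexible GMRES, which corresponds to inexact products with the identity matrix.

Let $\kappa$ bound the condition number and $\delta$ the normalized error of a product, as defined in Section 2. After $m$ steps, the usual bound on the matrix perturbation is $\delta\sqrt m$. Combined with the Chebyshev estimate, it certifies a decrease of the true residual only for $\delta=O(\kappa^{-3/2})$.

We show that choosing among the iterates tolerates larger errors, and we find the limit. For large $\kappa$, the thresholds for guaranteed descent near the root are as follows, up to absolute constants.

| Choice of step | Critical $\delta$ |
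|---|---|
| First iterate with computed relative residual at most $1/2$ | $\kappa^{-3/2}$ |
| Best of the first $m\ge2$ iterates | $\min\{m\kappa^{-2},\kappa^{-4/3}\}$ |
| Best of all iterates | $\kappa^{-4/3}$ |

The exponent $4/3$ arises because both early and late iterates can point uphill. The $m$th iterate is safe in the window $\kappa^2\delta\lesssim m\lesssim(\kappa\delta)^{-2}$, and both ends of this window are sharp. Once it closes, a single tridiagonal example spoils all iterates at once. Below the threshold, we also determine the orders of $\tau$ and $1-\tau$.

Section 2 describes the inner iteration and the algorithm. Section 3 proves estimates for the iterates, and Section 4 deduces local convergence. Section 5 gives the examples and lower bounds, and Section 6 concludes.

## 2. Preliminaries of finite-difference GMRES and algorithm description

Norms are Euclidean or spectral, and arithmetic is exact. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

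**Assumption A.** There are $\mu,L,M>0$ such that, for all $x,y\in\mathbf R^n$, the matrix $H(x)$ is symmetric, its eigenvalues have moduli in $[\mu,L]$, and $\|H(x)-H(y)\|\le M\|x-y\|$.

By Hadamard's theorem, $g$ then has a unique root $x^*$, and $\|x-x^*\|\le\|g(x)\|/\mu$; see [10, Lemma 2.1]. Fix $\theta>0$ and put

$$\kappa=\frac L\mu,\qquad \delta=\frac{M\theta}{2L}.\tag{2.1}$$

The quotient (1.3) differs from $H_kv$ by at most $\delta L$. After normalization, the inner iteration therefore has the following form.

**Definition 2.1.** A *$(\kappa,\delta)$-process* consists of a symmetric matrix $H$ with $\|H\|\le1$ and $\|H^{-1}\|\le\kappa$, a unit vector $b$, and orthonormal vectors $v_1=b,v_2,\dots$ satisfying

$$Hv_j+f_j=\sum_{i=1}^{j+1}h_{ij}v_i,\qquad \|f_j\|\le\delta,\qquad h_{j+1,j}\ge0.$$

It ends at the first index $d$ with $h_{d+1,d}=0$.

For $j\le d$, let $\bar H_j$ be the $(j+1)\times j$ Hessenberg matrix of these coefficients. Let $y$ minimize $\|e_1-\bar H_jy\|$, with least norm in case of a tie. The $j$th *iterate* is $s_j=\sum_{i\le j}y_iv_i$, and the minimum is the *computed residual* $\rho_j$. Let $\mathcal V_j=\operatorname{span}\{v_1,\dots,v_j\}$, with orthogonal projector $P_j$. For $j>d$, the objects $s_j,\rho_j,\mathcal V_j,P_j$ keep their values at $d$.

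The best contraction factor that can be guaranteed for the true linear residual is

$$\tau(\kappa,\delta)=\sup\ \min_{j\ge1}\|b-Hs_j\|,$$

where the supremum is over all $(\kappa,\delta)$-processes in all dimensions.

We study the selection rule that gives the greatest decrease in one step. Where it breaks down, so does every rule that selects one of these iterates and requires a decrease.

**Algorithm 2.2.** Choose $x_0$, $\theta>0$ and $m\in\{2,3,\dots,\infty\}$. Set $k=0$.

1. If $g_k=0$, stop.
2. Apply at most $m$ steps of GMRES to (1.2), starting from zero and using (1.3). This is a $(\kappa,\delta)$-process with $H=H_k/L$ and $b=-g_k/\|g_k\|$. The trial steps are $p_j=\|g_k\|s_j/L$.
3. Choose $j\le m$ minimizing $\|g(x_k+p_j)\|$. If the minimum is at least $\|g_k\|$, report a breakdown.
4. Set $x_{k+1}=x_k+p_j$, increase $k$ and return to Step 1.

We will use the quantities

$$\Delta_m=\min\Big\{\frac m{\kappa^2},\frac1{\kappa\sqrt m}\Big\},\qquad \Gamma_m=\min\Big\{\frac m{\kappa^2},\kappa^{-4/3}\Big\},\qquad \eta=\kappa^{3/2}\delta .$$

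## 3. Properties of the GMRES iterates

We begin with exact Krylov subspaces. Part (a) below is the classical Chebyshev estimate [3]. Part (b) is the main tool: when GMRES makes little progress, the bound $\|s\|\le\|S^{-1}\|\|Ss\|$ improves for the component of $s$ orthogonal to the starting vector. Its proof uses the Wronskian representation of the Green function of a Jacobi matrix [11].

**Lemma 3.1.** Let $S$ be symmetric with $\|S^{-1}\|\le K$ and condition number at most $\chi$, where $\chi>1$. Let $\|b\|=1$ and $\mathcal K_m=\operatorname{span}\{b,\dots,S^{m-1}b\}$. Let $\sigma$ be the norm of the orthogonal projection of $b$ onto $S\mathcal K_m$. Then:

(a) $\sqrt{1-\sigma^2}\le1/\cosh(2\lfloor m/2\rfloor/\chi)$.

(b) $\|s-(b^Ts)b\|\le\sqrt2\,K\sigma\|Ss\|$ for every $s\in\mathcal K_m$.

**Proof.** (a) The left side is the minimal residual over $\mathcal K_m$. Put $k=\lfloor m/2\rfloor$. The scaled Chebyshev polynomial of degree $k$ in $S^2$ bounds this residual by the reciprocal of

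$$T_k\Big(\frac{\chi^2+1}{\chi^2-1}\Big)=\cosh\Big(k\ln\frac{\chi+1}{\chi-1}\Big)\ge\cosh\frac{2k}\chi .$$

(b) If $\sigma^2\ge1/2$, use $\|s\|\le K\|Ss\|$. Otherwise $b\notin S\mathcal K_m$, so $\mathcal K_{m+1}$ has dimension $m+1$. Let $v_1=b,\dots,v_{m+1}$ be its Lanczos basis. For any vector $u$, write $u_j=v_j^Tu$ and

$$(Ju)_j:=u^TSv_j=\beta_{j-1}u_{j-1}+\alpha_ju_j+\beta_ju_{j+1},\qquad 1\le j\le m,$$

where $\beta_0=0$.

Let $w$ be the minimal residual vector divided by $1-\sigma^2$, and let $z=S^{-1}b$. Then

$$Jw=0,\quad w_1=1,\quad \sum_{j=2}^{m+1}w_j^2=\frac{\sigma^2}{1-\sigma^2}\le2\sigma^2,\quad Jz=e_1,\quad\|z\|\le K.$$

The Wronskian $W_j=\beta_j(w_jz_{j+1}-z_jw_{j+1})$, with $W_0=0$, satisfies

$$W_j-W_{j-1}=w_j(Jz)_j-z_j(Jw)_j.$$

Hence $W_j=1$ for $1\le j\le m$.

For $2\le j\le m$, define

$$u^{(j)}=\sum_{k=j+1}^{m+1}(w_jz_k-z_jw_k)v_k .$$

The sequence $k\mapsto w_jz_k-z_jw_k$ vanishes at $k=j$ and is annihilated by rows $2,\dots,m$ of $J$. Thus $(Ju^{(j)})_i=0$ for $i\ne j$, while $(Ju^{(j)})_j=W_j=1$. It follows that $v_j^Ts=(u^{(j)})^TSs$ for $s\in\mathcal K_m$. The Cauchy–Schwarz inequality and Lagrange's identity give

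$$\sum_{j=2}^m(v_j^Ts)^2\le\|Ss\|^2\sum_{2\le j<k\le m+1}(w_jz_k-z_jw_k)^2\le2\sigma^2K^2\|Ss\|^2.\qquad\square$$

The next lemma combines the perturbed-matrix interpretation of [1,5] with a symmetric backward error, in the spirit of Stewart [9].

**Lemma 3.2.** Consider a $(\kappa,\delta)$-process and an integer $m\ge1$ with $\kappa\delta\sqrt m\le1/6$. There are a nonsingular matrix $A$ and a symmetric matrix $S$ such that, for $j\le m$:

(a) $As_j$ is the orthogonal projection of $b$ onto $A\mathcal V_j$, and $\rho_j=\|b-As_j\|$.

(b) $\mathcal V_j=\operatorname{span}\{b,\dots,S^{j-1}b\}$.

(c) $\|XP_j\|\le\sqrt{2j}\,\delta$ for both $X=A-H$ and $X=A-S$.

(d) $\|S\|\le4/3$, $\|S^{-1}\|\le3\kappa/2$, and $\|(A-H)s\|\le\|As\|/5$ for all $s$.

**Proof.** With sums over $i\le\min\{m,d\}$, set

$$A=H+\sum_if_iv_i^T,\qquad N=\sum_i(I-P_i)f_iv_i^T,\qquad S=H+N+N^T.$$

Both $\|A-H\|$ and $\|N\|$ are at most $\delta\sqrt m\le1/(6\kappa)$. This gives (d) and the nonsingularity of $A$. The process is the exact Arnoldi process for $A$, which gives (a).

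For $j\le\min\{m,d\}$,

$$(A-S)P_j=\sum_{i\le j}P_if_iv_i^T-\sum_{i<j}v_if_i^T(P_j-P_i).\tag{3.1}$$

Thus $Sv_j-Av_j\in\mathcal V_j$, and (b) follows by induction. In particular, if $d\le m$, then $\mathcal V_d$ is invariant under $S$.

The squared Frobenius norms of the two sums in (3.1) add up to at most $j\delta^2$. This proves (c) for $A-S$. Finally, $\|(A-H)P_j\|\le\sqrt j\,\delta$. $\square$

By (d), Lemma 3.1 applies to $S$ with $K=3\kappa/2$ and $\chi=2\kappa$.

**Theorem 3.3.** Let $m\ge2$ be an integer and let $\delta\le\Delta_m/200$. For a $(\kappa,\delta)$-process, put $t=\min\{1,m/\kappa\}$ and $\gamma=\sqrt{1-\rho_m^2}$. Then

$$\gamma\ge\frac t5,\qquad\|Hs_m\|\le\frac{13}{12}\gamma,\qquad\|b-Hs_m\|\le1-\frac5{12}\gamma^2 .$$

**Proof.** The hypothesis gives $\kappa\delta\sqrt m\le1/200$ and $\kappa\delta\le t/200$. Take $A,S$ from Lemma 3.2 and $\sigma$ from Lemma 3.1. Then

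$$\sigma\ge\tanh(\lfloor m/2\rfloor/\kappa)\ge\tanh(t/3)\ge t/4,$$

so $\kappa\delta\le\sigma/50$.

Let $X$ be $A-H$ or $A-S$. Split $s\in\mathcal V_m$ into its components along $b$ and orthogonal to $b$. Apply Lemma 3.2(c) with $j=1$ to the first and with $j=m$ to the second. Lemma 3.1(b) then yields

$$\|Xs\|\le\frac{3\kappa}2\big(\sqrt2\,\delta+2\sqrt m\,\delta\sigma\big)\|Ss\|\le\frac\sigma{16}\|Ss\|.\tag{3.2}$$

Choose $s\in\mathcal V_m$ with $\|Ss\|=1$ and $b^TSs=\sigma$. By (3.2), $b^TAs\ge15\sigma/16$ and $\|As\|\le17/16$. Since $As_m$ is the projection of $b$ onto $A\mathcal V_m$,

$$\gamma=\|As_m\|\ge\frac{15}{17}\sigma\ge\frac t5 .$$

Inequality (3.2) also gives $\|Ss_m\|\le16\gamma/15$, and hence

$$\|(A-H)s_m\|\le\frac{\sigma\gamma}{15}\le\frac{\gamma^2}{12}.$$

The two remaining claims follow from the triangle inequality, $\gamma\le1$ and $\rho_m\le1-\gamma^2/2$. $\square$

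For smaller errors, a long inner iteration is accurate. The proof uses the decay of the solution coefficients, as in the theory of relaxed Krylov methods [8,12].

**Lemma 3.4.** Let $0<\eta\le1/40$. Every $(\kappa,\delta)$-process has an iterate with $\|b-Hs_j\|\le40\eta$. It also has a first index $j$ with $\rho_j\le1/2$, and for that index $\|b-Hs_j\|\le7/10$ and $\|Hs_j\|\le6/5$.

**Proof.** Put $k=2\lceil\kappa\rceil\le4\kappa$, $r=\lceil\ln(1/\eta)\rceil$ and $m=rk$. Then

$$\kappa\delta\sqrt m\le2\eta\sqrt{1+\ln(1/\eta)}\le1/6,$$

so Lemma 3.2 applies.

Let $z_i$ minimize $\|b-Sz\|$ over $\mathcal V_{ik}$, with $z_0=0$ and $P_0=0$. Lemma 3.1(a) gives $\|b-Sz_i\|\le2e^{-i}$. The vector $S(z_r-z_i)$ is an orthogonal projection of $b-Sz_i$. Therefore

$$\|(I-P_{ik})z_r\|\le\|z_r-z_i\|\le3\kappa e^{-i}.$$

Split $z_r$ into the blocks $(P_{(i+1)k}-P_{ik})z_r$. For $X=A-H$ or $X=A-S$, Lemma 3.2(c) gives

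$$\|Xz_r\|\le3\sqrt8\,\eta\sum_{i\ge0}\sqrt{i+1}\,e^{-i}\le17\eta,$$

because the sum is less than $2$. Thus $\|b-Az_r\|\le19\eta$. By Lemma 3.2(a), both $\rho_m$ and $\|A(s_m-z_r)\|$ are at most $19\eta$. Consequently

$$\|b-Hs_m\|\le\rho_m+\|(A-H)z_r\|+\|(A-H)(s_m-z_r)\|\le\Big(19+17+\frac{19}5\Big)\eta\le40\eta.$$

Since $\rho_m<1/2$, the first index $j$ with $\rho_j\le1/2$ is at most $m$. The last two claims follow from $\|As_j\|\le1$ and Lemma 3.2(d). $\square$

## 4. Convergence analysis

**Theorem 4.1.** Let Assumption A hold, and let $M\|g_0\|\le\mu^2/4$.

(a) If $\delta\le\Gamma_m/400$, Algorithm 2.2 never breaks down, and

$$\|g_{k+1}\|\le\Big(1-\frac1{100}\min\{m^2\kappa^{-2},\kappa^{-2/3}\}\Big)\|g_k\|.$$

(b) If $\delta\le\kappa^{-3/2}/40$, the method that always takes the first trial step with $\rho_j\le1/2$ satisfies $\|g_{k+1}\|\le0.9\|g_k\|$.

In both cases the iterates reach $x^*$ or converge to it R-linearly.

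**Proof.** Assume inductively that $M\|g_k\|\le\mu^2/4$. Since $\|p_j\|\le\|Hs_j\|\|g_k\|/\mu$, Taylor's formula gives

$$\frac{\|g(x_k+p_j)\|}{\|g_k\|}\le\|b-Hs_j\|+\frac18\|Hs_j\|^2.\tag{4.1}$$

(a) If $m\le\kappa^{2/3}$, take $j=m$. Otherwise take $j=\max\{2,\lceil\kappa^{2/3}\rceil\}\le m$. In either case $\Delta_j\ge\Gamma_m/2$, so Theorem 3.3 applies at index $j$. The right side of (4.1) is at most

$$1-\frac5{12}\gamma^2+\frac16\gamma^2=1-\frac{\gamma^2}4,$$

and $\gamma\ge\frac15\min\{m/\kappa,\kappa^{-1/3}\}$. The step chosen by the algorithm does at least as well.

(b) By Lemma 3.4, the right side of (4.1) is at most $0.7+0.18$.

The last assertion follows from $\|x_k-x^*\|\le\|g_k\|/\mu$. $\square$

## 5. Examples and lower bounds

Call $s$ *uphill* if $b^THs<0$. Then $\|b-tHs\|>1$ for every $t>0$. In the following example the Arnoldi vectors are exact, and only the first row of the computed matrix is wrong.

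**Lemma 5.1.** Let $1\le\ell\le\kappa/20$ be an integer, let $\xi\in\{0,20\ell/\kappa^2\}$, and let $\nu\in[0,2]\setminus\{1\}$. If

$$\delta\ge\max\Big\{2\xi,\frac{3\nu}{\kappa\sqrt\ell}\Big\},$$

there is a $(\kappa,\delta)$-process with $d=n=2\ell$ such that:

(a) $\rho_n=0$ and $Hs_n=b/(1-\nu)$.

(b) If $\xi>0$, all of $s_1,\dots,s_{n-1}$ are uphill.

(c) If $\xi=0$, then for every $j<n$ both $\rho_j$ and $\|b-Hs_j\|$ are at least $(1+36\ell^2/\kappa^2)^{-1/2}>0.9$.

**Proof.** Put $\alpha=3\sqrt\ell/\kappa$, $b=e_1$ and

$$H=\begin{pmatrix}-\xi&\alpha&&&\\ \alpha&0&\frac12&&\\ &\frac12&0&\ddots&\\ &&\ddots&\ddots&\frac12\\ &&&\frac12&0\end{pmatrix}.$$

Its absolute row sums are at most $1$, so $\|H\|\le1$.

For $\xi=0$, listing the odd coordinates first turns $H$ into $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. Here $B$ is lower bidiagonal, with $B_{11}=\alpha$ and all other diagonal and subdiagonal entries equal to $1/2$. The first column of $B^{-1}$ has entries $\pm1/\alpha$, and its other entries on or below the diagonal are $\pm2$. Hence

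$$\|B^{-1}\|^2\le\ell/\alpha^2+2\ell^2\le\kappa^2/4.$$

Since $\xi\le1/\kappa$, we have $\|H^{-1}\|\le\kappa$ for both values of $\xi$.

Set $\zeta=\nu\alpha/\ell$ and choose

$$f_1=2\xi e_1,\qquad f_{2i}=(-1)^i\zeta e_1\quad(1\le i\le\ell),$$

with all other errors zero. Their norms are at most $\delta$. We have $v_j=e_j$, and the computed matrix is $A=H+\sum_jf_je_j^T$.

(a) The common kernel of rows $2,\dots,n$ of $A$ is spanned by $z=\sum_i(-1)^{i-1}e_{2i}$. Moreover $Hz=\alpha b$ and $Az=(1-\nu)\alpha b$. Thus $A$ is nonsingular and $s_n=z/((1-\nu)\alpha)$.

For the other parts, fix $j<n$. Let $R$ consist of rows $2,\dots,j+1$ and columns $1,\dots,j$ of $H$. It is triangular and nonsingular. Write the first $j$ entries of the first rows of $A$ and $H$ as $\omega^TR$ and $\hat\omega^TR$, respectively. The entries of $\omega^TR$ are $\alpha\omega_1$, $\omega_2/2$, and $(\omega_{i-2}+\omega_i)/2$ for $i\ge3$. Solving gives

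$$\omega_{2i-1}=-\hat\omega_{2i-1}=(-1)^{i-1}\frac\xi\alpha,\qquad \omega_{2i}=2(-1)^{i-1}(\alpha-i\zeta),\qquad\hat\omega_{2i}=2(-1)^{i-1}\alpha .$$

In the variable $u=Ry$, the squared computed and true residuals are

$$(1-\omega^Tu)^2+\|u\|^2\qquad\text{and}\qquad(1-\hat\omega^Tu)^2+\|u\|^2.\tag{5.1}$$

Their minima are $1/(1+\|\omega\|^2)$ and $1/(1+\|\hat\omega\|^2)$. GMRES selects $u=\omega/(1+\|\omega\|^2)$.

(b) The number $b^THs_j=\hat\omega^Tu$ has the sign of

$$\hat\omega^T\omega\le-\lceil j/2\rceil\frac{\xi^2}{\alpha^2}+4\lfloor j/2\rfloor\alpha^2 .$$

This is negative because $\xi>2\alpha^2$.

(c) Since $0\le i\zeta\le2\alpha$, both $\|\omega\|^2$ and $\|\hat\omega\|^2$ are at most $4\ell\alpha^2=36\ell^2/\kappa^2$. Now use the minima in (5.1). $\square$

**Theorem 5.2.** Let $\kappa\ge1000$.

(a) If $2\le m\le\infty$ and $\delta\ge40\Gamma_m$, there is a $(\kappa,\delta)$-process in which every $s_j$ with $j\le m$ is uphill. In particular, $\tau(\kappa,\delta)>1$ for $\delta\ge40\kappa^{-4/3}$.

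(b) If $2\le m<\infty$ and $\delta\ge40\Delta_m$, there is a $(\kappa,\delta)$-process in which $s_m$ is uphill.

(c) If $0<\delta\le\kappa^{-4/3}/400$, then

$$\tau(\kappa,\delta)\asymp\min\{1,\eta\},\qquad1-\tau(\kappa,\delta)\asymp\min\{1,\eta^{-4}\}.$$

**Proof.** We use $\kappa^{2/3}/2\le\kappa/20$ and $\lfloor\kappa/20\rfloor\ge\kappa/25$.

(a) If $m<\kappa^{2/3}/2$, apply Lemma 5.1 with $\ell=m$, $\xi>0$ and $\nu=0$.

Otherwise $\delta\ge20\kappa^{-4/3}$. Take $\ell=\lceil\kappa^{2/3}/4\rceil\le\kappa^{2/3}/2$, $\xi>0$ and $\nu=2$. The two error bounds in the lemma are at most $20\kappa^{-4/3}$ and $12\kappa^{-4/3}$. The iterates before $s_n$ are uphill, and $Hs_n=-b$.

(b) For $m\le\kappa^{2/3}$ we have $\Delta_m=\Gamma_m$, so (a) applies. For larger $m$, take $n=m$, $b=e_1$, $\varepsilon=1/(\kappa\sqrt m)=\Delta_m$, and

$$y=\frac{e_1+\dots+e_{m-1}}{\sqrt{m-1}},\qquad u=y-e_m,\qquad H=\frac{I-uu^T}\kappa .$$

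The eigenvalues of $H$ are $\pm1/\kappa$. Let $Z$ be the shift $e_j\mapsto e_{j+1}$, and choose

$$f_j=\frac u{\kappa\sqrt{m-1}}+\varepsilon e_{j+1}\quad(j<m),\qquad f_m=\varepsilon(Zy-e_1).$$

These errors have norm at most $3\varepsilon$. The matrix $A=H+\sum_jf_je_j^T$ satisfies $Ae_j=e_j/\kappa+\varepsilon e_{j+1}$ for $j<m$, and $Au=\varepsilon e_1$. Hence $v_j=e_j$, the matrix $A$ is onto, and $s_m=u/\varepsilon$. Since $Hu=-u/\kappa$ and $b^Tu>0$, this iterate is uphill.

(c) For the upper bounds, take $m=\lfloor(200\kappa\delta)^{-2}\rfloor$. Then $m\ge3\kappa^{2/3}$, $\delta\le\Delta_m/200$ and $m/\kappa\asymp\eta^{-2}$. Theorem 3.3 gives $1-\tau\ge c\min\{1,\eta^{-4}\}$ with an absolute $c>0$. Together with Lemma 3.4, this also gives $\tau\le\min\{1,40\eta\}$.

For the lower bounds, use Lemma 5.1 with $\xi=0$. First take $\ell=\lfloor\kappa/20\rfloor$ and $\nu=\min\{1,\eta\}/15$. The last true residual is $\nu/(1-\nu)$ and all earlier ones exceed $0.9$. Thus $\tau\ge\min\{1,\eta\}/15$.

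If $\eta\ge30$, take instead $\nu=2$ and $\ell=\lceil36\kappa/\eta^2\rceil\le\kappa/20$. Since $\kappa/\eta^2=(\kappa\delta)^{-2}\ge1$, we have $\ell\le37\kappa/\eta^2$. The last true residual is $2$, so Lemma 5.1(c) gives

$$1-\tau\le18\ell^2/\kappa^2\le18\cdot37^2\,\eta^{-4}.$$

For $\eta<30$, the bound $1-\tau\le1$ suffices. $\square$

It remains to show that these errors occur as the truncation errors of a smooth gradient.

**Theorem 5.3.** There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\mu,L,M,\theta>0$ be given, define $\kappa,\delta$ by (2.1), and suppose $\kappa\ge\kappa_0$. In each case below there are a dimension $n$, a $C^\infty$ map $g$ satisfying Assumption A with root $0$, and a vector $z\ne0$ such that the assertion holds at $x=tz$ for all $0<t\le\theta/\kappa$.

(a) If $2\le m\le\infty$ and $\delta\ge C\Gamma_m$, then $\|g(x+p)\|>\|g(x)\|$ for every nontrivial nonnegative combination $p$ of the trial steps $p_j$, $j\le m$. In particular, Algorithm 2.2 breaks down at $x$.

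(b) If $\delta\ge C\kappa^{-3/2}$, then GMRES stopped at any computed relative residual tolerance in $[0,0.9]$ returns $p=x$. This step doubles the distance to the root.

**Proof.** Put $\kappa'=\kappa/4$ and choose a $(\kappa',\delta')$-process as follows.

- In case (a), use Theorem 5.2(a) with $\delta'=40\min\{m\kappa'^{-2},\kappa'^{-4/3}\}$.
- In case (b), use Lemma 5.1 with $\ell=\lfloor\kappa'/20\rfloor$, $\xi=0$, $\nu=2$ and $\delta'=30\kappa'^{-3/2}$.

Fix a smooth function $\phi$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. Define

$$\psi(x)=\theta\sum_{j=1}^d\phi\big(\|x/\theta-v_j\|^2\big)f_j^T(x-\theta v_j),\qquad g(x)=\frac L2\big(Hx+\nabla\psi(x)\big).$$

The summands are supported in the disjoint balls of radius $\theta/2$ about the points $\theta v_j$. By the chain rule,

$$\|\nabla^2\psi\|\le C_0\delta',\qquad\|\nabla^3\psi\|\le C_0\delta'/\theta,$$

where $C_0$ depends only on $\phi$.

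Since $\delta'\le40\kappa'^{-4/3}$, a sufficiently large $\kappa_0\ge4000$ ensures $C_0\delta'\le1/(2\kappa')$. The Jacobian of $g$ then has eigenvalue moduli in $[\mu,L]$. With $C=160C_0$ we have $C_0\delta'\le4\delta$, so its Lipschitz constant is at most $2L\delta/\theta=M$. Thus Assumption A holds.

For $\|x\|\le\theta/2$ we have $g(x)=\frac L2Hx$. For $\|x\|\le\theta/4$ we also have

$$\frac{g(x+\theta v_j)-g(x)}\theta=\frac L2(Hv_j+f_j).$$

Take $z=-H^{-1}b$ and $x=tz$ with $0<t\le\theta/\kappa$. Then $\|x\|\le\theta/4$ and $g(x)=-\frac L2tb$. Finite-difference GMRES therefore reproduces the chosen process up to scaling, and its trial steps are $p_j=ts_j$.

In case (a), $b^THp<0$. If $\|x+p\|\le\theta/2$, then

$$\|g(x+p)\|\ge-b^Tg(x+p)=\tfrac L2(t-b^THp)>\|g(x)\|.$$

Otherwise $\|g(x+p)\|\ge\mu\|x+p\|>\mu\theta/2\ge\|g(x)\|$.

In case (b), Lemma 5.1 shows that the stopping test is first met by $s_n=-H^{-1}b=z$. Hence $p=x$. $\square$

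Part (a) also rules out backtracking along an iterate, and searching along the polygonal path through the iterates.

**Remark 5.4.** The difference quotients still contain a descent direction when the GMRES iterates fail. Let $q=Hb+f_1\in\mathcal V_2$, a difference approximation of the kind used by Li and Fukushima [6]. If $\delta\le1/(4\kappa)$, then $\|q\|\ge3/(4\kappa)$ and $b^THq\ge\frac23\|q\|^2$. Therefore

$$\|b-\tfrac23Hq\|^2\le1-\tfrac49\|q\|^2\le1-\frac1{4\kappa^2}.$$

**Remark 5.5.** The simultaneous failure of all iterates at $\delta\asymp\kappa^{-4/3}$ needs indefiniteness. Suppose $H$ is positive definite and $\delta\le1/(8\kappa)$. Then $0<b^Tq\le\frac98b^THb$ and $\|q\|\ge\frac78\|Hb\|$. Thus $s_1=tb$ with $0<t=b^Tq/\|q\|^2<2b^THb/\|Hb\|^2$, so $s_1$ decreases the true linear residual.

## 6. Conclusion

For symmetric indefinite equations, choosing among finite-difference GMRES iterates guarantees local descent up to errors of order $\kappa^{-4/3}$, and no acceptance rule can extend this range. Reaching it requires a Krylov dimension of order $\kappa^{2/3}$. A bounded dimension tolerates only errors of order $\kappa^{-2}$, and the usual stopping test with tolerance $1/2$ only errors of order $\kappa^{-3/2}$.

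These are worst-case statements for a fixed difference parameter and a zero initial guess. The examples depend on $\theta$, and they do not address methods that reduce $\theta$ after a failure.
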